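# Discretization of semi-infinite programs over shallow neural networks with unbounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence guarantees for the discretization of semi-infinite programs (SIPs) with unbounded variables typically need a condition, such as coercivity, that confines the relevant iterates to a compact set. We study a basic class in which no such condition holds: min-max problems, such as Chebyshev approximation, over neural networks with one hidden layer of $N$ neurons and unrestricted weights. The loss is assumed to be quasiconvex and coercive in the network output, and bounded and uniformly continuous for bounded outputs. We show that convergence depends on the activation function. For tanh, the logistic function, and every bounded increasing activation whose derivative is rational in $e^t$, the lower bounds converge whenever the discretizations become dense in the lower-level host set. This set may be a convex body or all of $\mathbb R^d$. For a convex body and a Lipschitz loss, the error at mesh size $\eta$ is $O(\eta^\gamma)$ for every $\gamma<1/(2N+2)$. Convergence on convex bodies also holds for softplus networks with an affine term. For ReLU networks, in contrast, a gap can remain that no finite discretization closes. This occurs with ten outputs for $d\geq2$, and in the scalar Chebyshev approximation of a polynomial for $d\geq 29$.

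**Keywords—** semi-infinite programming, unbounded host sets, discretization, Chebyshev approximation, neural networks

## 1 Introduction

Semi-infinite programs (SIPs) are commonly solved by imposing finitely many, adaptively selected, constraints [2, 13]; see [7] for a review. The resulting lower bounds converge if the host sets are compact and the functions are continuous. Jungen, Djelassi and Mitsos [12] show that they need not converge otherwise. Among their motivating applications are Chebyshev approximation with unbounded parameters and approximation over all of $\mathbb R^d$. For an unbounded upper-level host set, they recover convergence if the set of infeasible points is bounded or the problem is coercive. These conditions do not cover nonlinear families whose parameters can tend to infinity while the error stays bounded.

In this paper, we consider such a family, the neural networks

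$$F_x(y)=A(y)+\sum_{j=1}^N a_j\,\sigma(L_j(y)),\qquad L_j(y)=w_j\cdot y+b_j,$$

with $y\in\mathbb R^d$, $a_j\in\mathbb R^m$, and a constant or affine term $A$. The vector $x$ collects all coefficients. The SIP reads

$$f^*=\inf_{x\in\mathcal X,\ \mu\in\mathbb R}\mu\quad\text{s.t.}\quad\forall y\in\mathcal Y\,[\,q(y,F_x(y))\le\mu\,],\qquad\mathcal X=\mathbb R^{n_x}.\tag{SIP}$$

The choice $q(y,u)=\|u-h(y)\|$ gives the Chebyshev approximation of $h$. Other choices give robust design problems in which $F_x$ is a decision rule.

(SIP) is not coercive in $x$, since a neuron with $a_j=0$ can have any inner weights. Its infimum need not be attained. Moreover, a network that is nearly optimal on a fine discretization can be arbitrarily bad between the discretization points. Hence, one cannot argue, as usual, that the iterates become feasible. Instead, we turn a network that is good on the discretization into a different network of the same size that is good everywhere. Under the assumptions on $q$ in Section 2.2, we obtain the following results.

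1. For a class of sigmoidal activations including tanh, and a convex body $\mathcal Y$, the discretization error is bounded in terms of the mesh size, with no bound on the weights (Theorem 1).
2. For the same activations, the lower bounds converge for $\mathcal Y=\mathbb R^d$ if the discretizations become dense. On convex bodies, this also holds for a class of convex activations including softplus, with $A$ affine (Theorem 2).
3. For $\sigma(t)=\max\{t,0\}$ (ReLU), the supremum of the lower bounds over all finite discretizations can be smaller than $f^*$. We prove this for $m=10$, $N=20$, $d\ge2$ (Theorem 3), and for scalar Chebyshev approximation with $N=42$, $d\ge29$ (Theorem 4).

The failures in [12] result from a poor choice of points. Those in item 3 persist for every choice.

The convergence of discretization is classical for univariate rational functions [9] and exponential sums [4]. Rates under regularity conditions are given in [10, 15]. To our knowledge, no corresponding result is available for networks with unrestricted weights. Sets of networks of fixed size are in general not closed [14]. [5, 6] describe the discontinuous limits of shallow ReLU networks, in which each jump costs two neurons, and prove that minimizers exist for strictly convex integral losses. Lemma 5 below refines their neuron count. [1] describes the limits of univariate tanh networks on a suitable subinterval. Like [1, 16], we clear denominators to obtain exponential sums, and like [4], we use derivative bounds that do not depend on the exponents. The additional difficulty in (SIP) is the behavior at the jumps and their intersections, which integral norms do not see.

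Section 2 contains the definitions, assumptions and cited results. In Section 3, we prove convergence. Section 4 gives the examples in which convergence fails, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation, formulation and definitions

**Notation 1** Norms are Euclidean, and $B(y,r)$ is a closed ball. The norm of an affine function is the norm of its coefficient vector. A convex body is a compact convex set with nonempty interior. We put $\mathcal Y_\delta=\{y:\operatorname{dist}(y,\mathbb R^d\setminus\mathcal Y)>\delta\}$ and $t_+=\max\{t,0\}$. The positive constants $c,C$ may change from line to line. They may depend on $\sigma,N,d,m$, but not on the coefficients of a network.

**Definition 1** (*Discrete lower-bounding problem*) For a finite nonempty set $\mathcal Y'\subset\mathcal Y$, let

$$f(\mathcal Y')=\inf_{x\in\mathcal X}\max_{y\in\mathcal Y'}q(y,F_x(y))\le f^*.\tag{LBP}$$

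**Definition 2** (*Mesh size*) The mesh size of $\mathcal Y'$ is $\sup_{y\in\mathcal Y}\operatorname{dist}(y,\mathcal Y')$. A sequence of finite sets $\mathcal Y^k\subset\mathcal Y$ is *exhaustive* if $\operatorname{dist}(y,\mathcal Y^k)\to0$ for every $y\in\mathcal Y$. This convergence is then uniform on compact sets.

**Definition 3** (*Lower-bounding procedure*) Fix a dense sequence $\{\tilde y^k\}$ in $\mathcal Y$. In iteration $k$, compute a $1/k$-optimal point $x^k$ of (LBP) for $\mathcal Y^k$. Then compute an approximate maximizer $y^k$ of $q(\cdot,F_{x^k}(\cdot))$ and set $\mathcal Y^{k+1}=\mathcal Y^k\cup\{y^k,\tilde y^k\}$.

This is the procedure of [2] with one additional point per iteration. Section 4.1 shows that the additional point cannot be omitted. As in [12], we take the global solution of the finite subproblems as given.

### 2.2 Assumptions

**Assumption 1** (*Host set*) $\mathcal Y$ is a convex body in $\mathbb R^d$, or $\mathcal Y=\mathbb R^d$.

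**Assumption 2** (*Loss*) The function $q(y,\cdot)$ is quasiconvex for each $y$, and $\inf_yq(y,u)\to\infty$ as $\|u\|\to\infty$. For each $r$, $q$ is bounded and uniformly continuous on $\mathcal Y\times B(0,r)$.

Chebyshev approximation of a bounded, uniformly continuous function satisfies Assumption 2. We fix $K$ such that $q(y,u)\le f^*+1$ implies $\|u\|\le K$. We denote by $\omega(s)$ the supremum of $|q(y,u)-q(y',u')|$ over $\mathcal Y\times B(0,K+1)$, subject to $\|y-y'\|\le s$ and $\|u-u'\|\le s$.

**Assumption 3** (*Activation*) It holds that $\sigma'(t)=R(e^t)$, where $R$ is a nonconstant real rational function that is bounded on $[0,\infty)$. One of the following cases applies.

- (S) $\sigma$ is bounded and increasing, and $A$ ranges over the constants.
- (C) $\sigma$ is convex, and $A$ ranges over the affine maps.

Case (S) contains tanh and the logistic function. Case (C) contains softplus, $\log(1+e^t)$. We write $R=R_1/R_0$ with $R_0>0$ on $[0,\infty)$ and $\deg R_1\le\deg R_0=\kappa$.

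Without changing the set of networks, we normalize $\sigma$ such that $\tau=\sigma-\sigma_\infty$ tends to zero at $\pm\infty$, where

$$\sigma_\infty(t)=\mathbb 1\{t>0\}\ \text{ in case (S)},\qquad\sigma_\infty(t)=t_+\ \text{ in case (C)}.$$

Near $+\infty$ and near $-\infty$, $\tau$ is a convergent power series in $e^{-|t|}$ without constant term. We put $\Phi=\sigma$ in case (S) and $\Phi=\sigma'$ in case (C). Then $\Phi$ is the distribution function of a random variable $\xi$ with bounded density and exponentially decaying tails.

### 2.3 Results from the literature

**Proposition 1** *Let $P(t)=\sum_{j=1}^nc_je^{\lambda_jt}$.*

*(a) (Turán; see [11, Lemma 12.2].) If $c_j,\lambda_j\in\mathbb C$ and $\operatorname{Re}\lambda_j\le\lambda$ for all $j$, then for $t\ge r>0$,*
$$e^{-\lambda t}|P(t)|\le(2et/r)^n\max_{0\le s\le r}e^{-\lambda s}|P(s)|.$$

*(b) ([3].) If $c_j,\lambda_j\in\mathbb R$, then $|P'(t)|\le(2n/r)\max_{|s-t|\le r}|P(s)|$ for all $t$ and $r>0$.*

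**Proposition 2** ([17, Chapter 5]) *Consider a family of subsets of the unit ball of $\mathbb R^d$, each of dimension less than $d$, that is definable in an o-minimal expansion of the real field. There is a constant $C$ such that, for $0<\varepsilon<1$, every member can be covered by $C\varepsilon^{1-d}$ balls of radius $\varepsilon$.*

By partial fractions, $\sigma$ is built from rational functions, $\exp$, $\log$ and $\arctan$. It is therefore definable in $\mathbb R_{\mathrm{an,exp}}$, which is o-minimal [8].

## 3 Proof of convergence of the lower-bounding procedure

Assumptions 1 to 3 hold throughout this section. First, we show that steep neurons can be replaced by their asymptotes, however large their outer weights are. Second, we remove the resulting jumps without additional neurons. Third, we combine both steps.

### 3.1 Separation of flat and steep neurons

For a function of one variable, $|\cdot|_r$ denotes the maximum norm on $[-r,r]$.

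**Lemma 1** *Let $G$ be a network, possibly with an affine term, with $\|w_j\|\le1$ for all $j$. Let $0<r\le r'$. If $d=m=1$, then $|G'|_{r'}\le C|G'|_r$. In general,*
$$\sup_{B(y,r')}\big(\|DG\|+\|D^2G\|\big)\le C\sup_{B(y,r)}\|G-G(y)\|.$$
*The constants depend on $r$ and $r'$, but not on $y$.*

*Proof* Let $d=m=1$. We have

$$G'=P/Q,\qquad Q(t)=\prod_j\frac{R_0(e^{w_jt+b_j})}{R_0(e^{b_j})},\tag{1}$$

where $P$ is an exponential sum with at most $(\kappa+1)^N$ terms and exponents in $[-\kappa N,\kappa N]$. Since $uR_0'(u)/R_0(u)$ is bounded on $[0,\infty)$, we have $|Q'/Q|\le C$. Moreover, $Q(0)=1$. Proposition 1 now gives $|G'|_{r'}+|G''|_{r'}\le C|G'|_r$.

Consequently, $|G'|\ge|G'|_r/2$ on a subinterval of $[-r,r]$ of length $c$, so $|G'|_r\le C|G|_r$. In the general case, apply these bounds to the components of $G-G(y)$. The lines through $y$ give a bound on $B(y,r'+1)$. Arbitrary lines then bound the derivatives on $B(y,r')$. □

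The tails of steep neurons behave in the opposite way: they are much smaller on a smaller interval.

**Lemma 2** *Let $T(t)=\sum_{j=1}^Na_j\tau(\lambda_jt+b_j)$ with $a_j\in\mathbb R$, $|\lambda_j|\ge\lambda$ and $|b_j|\ge2|\lambda_j|$. If $\lambda\ge C$, then for every $p\in\mathbb N$,*
$$|T|_{1/2}+|T'|_{1/2}\le C_p\lambda^{-p}|T'|_1.$$

*Proof* By homogeneity, it suffices to prove the bound $C_p\lambda^{-p}$ when $|T'|_1\le1$. On the strip $|\operatorname{Re}z|\le1$, the functions $E_j(z)=\exp(-\operatorname{sgn}(b_j)(\lambda_jz+b_j))$ satisfy $|E_j|\le e^{-\lambda}$. For large $\lambda$, the power series of $\tau$ extends $T$ to the strip as

$$T(z)=\sum_\nu\gamma_\nu e^{\nu z},\qquad\nu\in\mathbb R,\quad|\nu|\ge\lambda.\tag{2}$$

This series and its derivatives converge absolutely. Clearing denominators gives $T'=P/Q$. Here $Q=\prod_jQ_j(E_j)$, and $Q_j$ is $R_0$ or its reversed polynomial, scaled such that $Q_j(0)=1$. Thus $1/2\le|Q|\le2$ on the strip for large $\lambda$. The numerator is a real exponential sum with at most $n=(\kappa+1)^N$ terms, and $|P|_1\le2$.

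First, we bound $T'$ on vertical lines. Applying Proposition 1(b) $k$ times with $r=1/(4k)$ gives $|P^{(k)}|_{3/4}\le2(8nk)^k$. By Taylor expansion, $|P(t+is)|\le4$ for $|t|\le3/4$ and $|s|\le1/(16en)$. As a function of $s$, $P(t+is)$ has imaginary exponents. Proposition 1(a) therefore gives $|T'(t+is)|\le C(1+|s|)^n$ for all real $s$. By Cauchy's estimate,

$$|T^{(p+1)}(t+is)|\le C_p(1+|s|)^n,\qquad|t|\le1/2.\tag{3}$$

Second, we use the gap in the exponents, as in Bohr's inequality. Let $\chi$ be smooth with $\chi(\nu)=1/\nu$ for $|\nu|\ge1$. Since $\chi$ and all its derivatives are square integrable, $\chi(\nu)=\int\phi(s)e^{i\nu s}ds$ for some $\phi$ with $\int|\phi(s)|(1+|s|)^nds<\infty$. Termwise integration of (2) yields

$$T^{(k)}(z)=\lambda^{-1}\int\phi(s)\,T^{(k+1)}(z+is/\lambda)\,ds,\qquad k\ge0.$$

Starting from (3), each use of this identity lowers the order by one and gains a factor $C/\lambda$. Using it $p$ and $p+1$ times proves the claim. □

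Let $\Lambda>0$ and $M>1$. Suppose that every neuron of $F$ is either *flat*, $\|w_j\|\le\Lambda$, or *steep*, $\|w_j\|\ge\Lambda M$. We write $F=G+S+T$ with

$$G=A+\sum_{\text{flat}}a_j\sigma(L_j),\qquad S=\sum_{\text{steep}}a_j\sigma_\infty(L_j),\qquad T=\sum_{\text{steep}}a_j\tau(L_j).\tag{4}$$

A random rotation and a union bound give an orthonormal basis $v_1,\dots,v_d$ with

$$|w_j\cdot v_i|\ge c_0\|w_j\|\quad\text{for all }i,j,\tag{5}$$

where $c_0\in(0,1]$ depends only on $N$ and $d$.

**Lemma 3** *There is a constant $C_0$ with the following property. Let $B$ be a ball of radius $r\in[C_0/(\Lambda M),1/\Lambda]$. Suppose that $\|F\|\le K$ on a set $\mathcal Y'$ that meets every ball of radius $r/C_0$ contained in $B$. Then there is $y'\in\mathcal Y'$ with $B(y',r/C_0)\subset B$ such that, for all $p\in\mathbb N$,*
$$\|T(y')\|\le C_pK(r\Lambda M)^{-p},\qquad\|D(G+S)\|\le CK/r\ \text{ on }B(y',r/C_0).$$

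*Proof* Consider $\|F\|-K$, the steep $L_j$, and the components of $\partial_{v_i}^2F$. First, we find a ball $B(y_0,5r_1)\subset B$ with $r_1=cr$ on which each of these functions is either positive or nonpositive. Networks are invariant under affine changes of $y$, so we may take $B$ to be the unit ball for this step. The boundaries of the positivity sets have dimension less than $d$. They form a definable family with parameters $x,K,v_1,\dots,v_d$. By Proposition 2, their $\varepsilon$-neighborhood in $B$ has volume at most $C\varepsilon$. This yields the desired ball.

For large $C_0$, there is a point $y'\in\mathcal Y'\cap B(y_0,r_1)$, and $B(y',r/C_0)\subset B(y_0,2r_1)$. Hence $\|F\|\le K$ on $B(y_0,5r_1)$.

Second, fix $y\in B(y_0,2r_1)$, an index $i$ and an output component. Restrict (4) to the line $y+tr_1v_i$. On $(-3,3)$, $F$ is convex or concave and bounded by $K$, so $|F'|_1\le K$. No steep $L_j$ vanishes on this interval. Thus $S$ is affine there, Lemma 1 applies to $G+S$, and Lemma 2 applies to $T$ with $\lambda=c_0r_1\Lambda M$. We obtain

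$$|T'|_1\le K+|(G+S)'|_1\le K+C|(G+S)'|_{1/2}\le CK+C|T'|_{1/2}\le CK+C\lambda^{-1}|T'|_1.$$

For large $C_0$, the last term is absorbed by the left-hand side. Therefore, $|T'|_1+|(G+S)'|_1\le CK$. This bounds $\partial_{v_i}(G+S)(y)$, and Lemma 2 bounds $T(y)$. □

### 3.2 Removal of jumps

Replacing each jump by an arbitrary steep sigmoid can increase the loss where several hyperplanes meet. We avoid this by choosing the slopes such that all jumps are smoothed by one common average along a line.

**Lemma 4** *Let $v$ be a unit vector, and let $l_1,\dots,l_n$, $n\le N$, be affine functions with $\partial_vl_i=1$. Let $G,J_1,\dots,J_n:\mathcal Y\to\mathbb R^m$ be $\Lambda$-Lipschitz with $\|J_i\|\le K_1$. For $s>0$, put*
$$H=G+\sum_iJ_i\,\mathbb 1\{l_i>0\},\qquad H_s=G+\sum_iJ_i\,\Phi(l_i/s).$$
*Let $\mu\le f^*+1$, $\delta,\varepsilon\ge0$ and $\rho>0$. Assume the following.*

*(i) For every $y\in\mathcal Y_\delta$ with $|l_i(y)|>\delta$ for all $i$, there are $y'\in\mathcal Y$ and $u$ with $\|y'-y\|\le\delta$, $\|u-H(y)\|\le\varepsilon$ and $q(y',u)\le\mu$.*

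*(ii) Some network $\hat F$ with $N$ neurons satisfies $\|\hat F-H_s\|\le\varepsilon$ on $\mathcal Y$.*

*Then $f^*\le\mu+3\omega(E)$, provided that*
$$E:=C\big(\varepsilon+\delta+(1+\Lambda)s\rho+\delta/s+\mathbb P(|\xi|>\rho)\big)\le1.$$
*Here $C$ also depends on $K_1$ and $\mathcal Y$.*

*Proof* Fix $y\in\mathcal Y_{\delta+s\rho}$ and put

$$\hat y=y-s\xi v,\qquad V=G(y)+\sum_iJ_i(y)\,\mathbb 1\{l_i(\hat y)>0\}.$$

Since $l_i(\hat y)=l_i(y)-s\xi$, we have $\mathbb EV=H_s(y)$. Let $\Omega$ be the event that $|\xi|\le\rho$ and $|l_i(\hat y)|>\delta$ for all $i$. Its complement has probability at most $\mathbb P(|\xi|>\rho)+C\delta/s$, which is less than one if the constant in $E$ is large. The values of $V$ form a set of diameter at most $NK_1$. Hence

$$\|H_s(y)-\mathbb E[V\mid\Omega]\|\le NK_1\,\mathbb P(\Omega^c).$$

On $\Omega$, (i) applies to $\hat y$, and $\|V-H(\hat y)\|\le(N+1)\Lambda s\rho$. So $V$ lies within distance $\varepsilon+(N+1)\Lambda s\rho$ of the convex set

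$$\{u:\|u\|\le K,\ q(y,u)\le\mu+\omega(\delta+s\rho)\}.$$

The same holds for $\mathbb E[V\mid\Omega]$. Therefore, $\hat F(y)$ lies within distance $E$ of this set. It follows that $\|\hat F(y)\|\le K+1$ and $q(y,\hat F(y))\le\mu+2\omega(E)$.

This proves the claim for $\mathcal Y=\mathbb R^d$. For a convex body, a contraction $\pi$ towards a fixed interior point maps $\mathcal Y$ into $\mathcal Y_{\delta+s\rho}$ and moves points by at most $C(\delta+s\rho)$. The network $\hat F\circ\pi$ then has loss at most $\mu+3\omega(E)$ on $\mathcal Y$. □

### 3.3 Convergence rate for $\mathcal X$ unbounded and $\mathcal Y$ compact

**Theorem 1** *Let $\mathcal Y$ be a convex body, let Assumptions 2 and 3(S) hold, and let $0<\gamma<1/(2N+2)$. There is a constant $C$, depending only on $\sigma,N,m,\mathcal Y,K,\gamma$, such that*
$$0\le f^*-f(\mathcal Y')\le3\,\omega(C\eta^\gamma)$$
*for every finite $\mathcal Y'\subset\mathcal Y$ whose mesh size $\eta$ satisfies $C\eta^\gamma\le1$.*

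*Proof* Let $F$ be a network with $q(y,F(y))\le\mu$ on $\mathcal Y'$, where $\mu\le f^*+1$. It suffices to show that $f^*\le\mu+3\omega(C\eta^\gamma)$.

Put $M=\eta^{-1/(N+1)}$, which we may assume to be large. One of the intervals $(M^i,M^{i+1})$, $i=0,\dots,N$, contains no $\|w_j\|$. With $\Lambda=M^i$, we have the decomposition (4), and $\eta\le1/(\Lambda M)$. Thus Lemma 3 applies to every ball in $\mathcal Y$ with radius in $[C_0/(\Lambda M),1/\Lambda]$. Define $\alpha\in(0,1/2)$ by $\gamma=(1/2-\alpha)/(N+1)$, and put $r=M^{\alpha-1}/\Lambda$.

1. *$G$ is $C\Lambda$-Lipschitz on $\mathcal Y$.* By convexity, every $y\in\mathcal Y$ lies within $1/\Lambda$ of the center of a ball in $\mathcal Y$ of radius $c/\Lambda$, where $c\le1$. Since $S$ is piecewise constant, Lemma 3 gives $\|DG\|\le C\Lambda$ on a sub-ball of radius $c/(C_0\Lambda)$. After rescaling by $\Lambda$, Lemma 1 gives $\|DG(y)\|\le C\Lambda$.

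2. *The tails are negligible.* Call $y$ regular if $B(y,r)$ lies in $\mathcal Y$ and meets no zero set of a steep $L_j$. For regular $y$, apply Lemma 3 to $B(y,r)$ with $p\ge1/\alpha$. We obtain $y'\in\mathcal Y'\cap B(y,r)$ with $S(y')=S(y)$ and
$$\|F(y')-(G+S)(y)\|\le C(\Lambda r+M^{-1})\le CM^{\alpha-1}.\tag{6}$$

3. *The values of $S$ at regular points differ by at most $C$.* By (6), $G+S$ is bounded at regular points. By step 1, the claim therefore holds for regular points at distance at most $5/\Lambda$. A volume comparison shows that each ball of radius $c/\Lambda$ from step 1 contains a regular point. Hence any two regular points are joined by a chain of regular points with steps of length at most $5/\Lambda$. Since $S$ takes at most $2^N$ values, the claim follows at the cost of a factor $2^N$.

4. *The jumps can be chosen bounded.* Let $v=v_1$ be as in (5), and put $l_j=L_j/(w_j\cdot v)$ for steep $j$. Fix a regular point $y^*$ and consider the linear system
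$$J_0+\sum_{\text{steep}}J_j\,\mathbb 1\{l_j(y)>0\}=S(y)-S(y^*)\qquad\text{for all regular }y.$$
It has a solution with $J_j=\pm a_j$. Its right-hand side is bounded by step 3, and its distinct rows form one of finitely many $0/1$ matrices. So it also has a solution with $\|J_j\|\le C$.

With the latter solution, $H=G+S(y^*)+J_0+\sum J_j\mathbb 1\{l_j>0\}$ equals $G+S$ at all regular points. Moreover, $H_s$ is a network with $N$ neurons. Put $\delta=r/c_0$. By (5), every $y\in\mathcal Y_\delta$ with $|l_j(y)|>\delta$ for all steep $j$ is regular. Thus (6) gives condition (i) of Lemma 4 with $\varepsilon=CM^{\alpha-1}$. The choice $s=M^{-1/2}/\Lambda$ and $\rho=M^\alpha$ gives $E\le CM^{\alpha-1/2}=C\eta^\gamma$. □

In particular, for the Chebyshev approximation of functions $h$ with $\|h\|\le1$ and Lipschitz constant one, the error is $O(\eta^\gamma)$ uniformly in $h$.

### 3.4 Convergence for $\mathcal Y$ unbounded and for convex activations

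**Theorem 2** *Let Assumptions 1 to 3 hold. In case (C), let $\mathcal Y$ be a convex body. Then $f(\mathcal Y^k)\to f^*$ for every exhaustive sequence $\{\mathcal Y^k\}$.*

*Proof* Case (S) on a convex body follows from Theorem 1. In the other cases, assume that the claim is false. Along a subsequence, there are then networks $F_k$ with $q(y,F_k(y))\le\mu<f^*$ on $\mathcal Y^k$. We pass to further subsequences without changing the notation.

For each $j$, we may assume that either $\|w_{k,j}\|\le\Lambda$ for all $k$ or $\|w_{k,j}\|\to\infty$. In the latter case, we may assume that $L_{k,j}/\|L_{k,j}\|\to L_j$. We obtain $F_k=G_k+S_k+T_k$ as in (4), with $M_k\to\infty$.

First, we identify the limit. The zero sets of the $L_j$ divide the interior of $\mathcal Y$ into finitely many open cells. For a cell $D$, let $S_k^D$ be the sum of $a_{k,j}$ in case (S), or of $a_{k,j}L_{k,j}$ in case (C), over the steep $j$ with $L_j>0$ on $D$. On each compact subset of $D$, we have $S_k=S_k^D$ for large $k$.

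Let $B\subset D$ be a ball of radius at most $1/\Lambda$. For large $k$, Lemma 3 gives points $y_k'\in\mathcal Y^k\cap B$ with $T_k(y_k')\to0$. It also shows that $G_k+S_k^D$ is uniformly bounded on a ball of fixed radius around $y_k'$. By Lemma 1 and the Arzelà–Ascoli theorem, we may assume that $G_k+S_k^D$ converges locally uniformly on $\mathbb R^d$, for every $D$. Let $H$ be the function that equals this limit on each cell $D$. Every accumulation point $y'\in B$ of $\{y_k'\}$ satisfies $q(y',H(y'))\le\mu$. Since $B$ is arbitrary,

$$q(y,H(y))\le\mu\quad\text{on every cell}.\tag{7}$$

Let $\{l_i=0\}$ be the distinct zero sets of the $L_j$ that meet the interior of $\mathcal Y$. Normalize them by $\partial_vl_i=1$ for a suitable unit vector $v$. Let $I_i$ be the set of steep $j$ for which $L_j$ is a multiple of $l_i$. Then

$$S_k^D=A_k+\sum_iJ_{k,i}\,\mathbb 1\{l_i>0\text{ on }D\},$$

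where $A_k$ does not depend on $D$. In case (S), $A_k$ is constant and $J_{k,i}=\sum_{j\in I_i}\pm a_{k,j}$. In case (C), $A_k$ is affine and $J_{k,i}=\sum_{j\in I_i}\pm a_{k,j}L_{k,j}$. Comparing two cells that are adjacent across $\{l_i=0\}$ shows that $J_{k,i}$ has a limit $J_i$. Hence $G_k+A_k$ converges locally uniformly to some $G$, and $H=G+\sum_iJ_i\mathbb 1\{l_i>0\}$ on the cells. By (7), condition (i) of Lemma 4 holds with $\delta=0$.

Second, we verify condition (ii) for each $\varepsilon>0$ and all small $s$.

(a) *Case (S) with $\mathcal Y=\mathbb R^d$.* The $J_i$ are constant, so $G$ is bounded by (7). It is then Lipschitz by Lemma 1. By Lemma 6 in Appendix A, it is a uniform limit on $\mathbb R^d$ of networks with as many neurons as $G_k$. Each term $J_i\Phi(l_i/s)$ needs one further neuron, and $|I_i|\ge1$.

(b) *Case (C) with $\mathcal Y$ compact.* Here $G_k+A_k\to G$ uniformly on $\mathcal Y$, and $G$ is Lipschitz on $\mathcal Y$ by Lemma 1. We may assume that the spaces $\operatorname{span}\{L_{k,j}:j\in I_i\}$ converge. The limit has dimension at most $|I_i|$ and contains $l_i$ and all components of $J_i$. Thus
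$$J_i=u_0l_i+\sum_{\nu=1}^{|I_i|-1}u_\nu z_\nu$$
with vectors $u_\nu$ and affine functions $z_\nu$. The network
$$u_0\,s\,\sigma(l_i/s)+\sum_{\nu\ge1}u_\nu\frac{\sigma(l_i/s+\theta z_\nu)-\sigma(l_i/s)}{\theta}$$
has $|I_i|$ neurons. Since $\sigma(t)-t\Phi(t)$ is bounded, its uniform limit for $\theta\to0$ differs from $J_i\Phi(l_i/s)$ by $O(s)$.

Finally, choose $\varepsilon$ small, then $\rho$ large, and then $s$ small. This makes $E$ in Lemma 4 arbitrarily small. Hence $f^*\le\mu$, a contradiction. □

**Corollary 1** *Under the assumptions of Theorem 2, the numbers $\max_{y\in\mathcal Y^k}q(y,F_{x^k}(y))-1/k$ from the procedure in Definition 3 are lower bounds that converge to $f^*$. If $\mathcal Y$ is a convex body, then for every $\varepsilon>0$ a network with a certificate of $\varepsilon$-optimality can be computed by solving finitely many subproblems.*

*Proof* The sets $\mathcal Y^k$ are exhaustive, which gives the first claim. For the second, solve (SIP) restricted to $\|x\|\le k$ to accuracy $1/k$. The host sets are now compact, so the method of [2] needs finitely many subproblems for this. The resulting upper bounds converge to $f^*$. □

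## 4 Examples in which convergence fails

### 4.1 Example without the dense sequence

Let $\mathcal Y=[0,1]$, $N=2$, $m=1$ and $q(y,u)=|u-h(y)|$, and let $\sigma$ be the logistic function. Take a continuous $h$ that vanishes on $[0,1/2]$ and changes sign four times. Up to a positive factor, a network is an exponential sum with at most four terms. It thus has at most three sign changes, so $f^*>0$.

Suppose that $\mathcal Y^k\subset[0,1/2]$, and choose $y_1<y_2$ with $[y_1,y_2]\subset(0,1/2)\setminus\mathcal Y^k$. For large $\lambda$, the network

$$3\|h\|_\infty\big(\sigma(\lambda(y-y_1))-\sigma(\lambda(y-y_2))\big)$$

is $1/k$-optimal in (LBP), and its largest error is attained only in $[0,1/2]$. Without the points $\tilde y^k$, the value of (LBP) can therefore remain zero forever.

### 4.2 Limits of ReLU networks

From now on, $\sigma(t)=t_+$ and $\mathcal Y$ is a convex body. All statements hold both for constant and for affine $A$. Put

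$$\psi(s,z)=\tfrac12\big(|s+z|-|s-z|\big).$$

This function is odd and 1-Lipschitz in each argument, and $\psi(s,z)=z\operatorname{sgn}s$ for $|s|\ge|z|$. Two ReLU neurons thus produce a ramp whose width is proportional to its height $z$. If $z$ varies along a hyperplane, so does the width. This rules out the common average used in Lemma 4.

Let $l_e,z_e$, $e=1,\dots,n$, be affine functions, with $z_e$ not a multiple of $l_e$. Let the zero sets of the $l_e$ be distinct hyperplanes that meet the interior of $\mathcal Y$. For $u_e\in\mathbb R^m\setminus\{0\}$, and with $\operatorname{sgn}0=0$, put

$$H=\sum_eu_ez_e(1+\operatorname{sgn}l_e)=\lim_{\lambda\to\infty}\sum_eu_e\big((\lambda l_e+z_e)_+-(\lambda l_e-z_e)_+\big).\tag{8}$$

The limit holds at every point. Inequalities between vectors are meant componentwise.

**Lemma 5** *Let $F_k$ be ReLU networks with $2n$ neurons that are uniformly bounded on $\mathcal Y$. Suppose that for each interior point $y$ off the hyperplanes there are $y_k^\pm\to y$ with*
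$$\limsup F_k(y_k^+)\le H(y)\le\liminf F_k(y_k^-).$$
*Then, along a subsequence, there are affine functions $l_{k,e}\to l_e$ and positive numbers $\rho_{k,e}\to0$ such that*
$$F_k-\sum_eu_e\big(z_e+\psi(l_{k,e}/\rho_{k,e},z_e)\big)\to0\quad\text{uniformly on }\mathcal Y.$$

*Proof* Write $F_k=A_k+\sum_ja_{k,j}|L_{k,j}|$ with $A_k$ affine and $\|L_{k,j}\|=1$. We may assume that $L_{k,j}\to L_j$. Consider the cells cut out of the interior of $\mathcal Y$ by all $L_j$ and $l_e$. On compact subsets of a cell, $F_k$ is eventually affine. These affine functions are bounded, so they converge to $H$ by the hypothesis.

Let $I_e$ be the set of $j$ for which $L_j$ is a multiple of $l_e$, and rescale such that $L_{k,j}\to l_e$ for $j\in I_e$. Comparing adjacent cells gives

$$\sum_{j\in I_e}a_{k,j}L_{k,j}\to u_ez_e.$$

Hence $|I_e|\ge2$. By counting, $|I_e|=2$ for all $e$, and there are no other neurons.

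Let $I_e=\{1,2\}$, and omit $k$ from the coefficients. Dividing by a nonzero component of $u_e$ gives scalars with $\tilde z:=\alpha_1L_{k,1}+\alpha_2L_{k,2}\to z_e$. Since $z_e$ is not a multiple of $l_e$, we have $|\alpha_1|\to\infty$ and $\alpha_2/\alpha_1\to-1$. We may assume that $\alpha_1>0>\alpha_2$. Put

$$\rho_{k,e}=(\alpha_1-\alpha_2)^{-1},\qquad l_{k,e}=\rho_{k,e}(\alpha_1L_{k,1}-\alpha_2L_{k,2}).$$

Then $l_{k,e}\to l_e$ and $\alpha_1|L_{k,1}|+\alpha_2|L_{k,2}|=\psi(l_{k,e}/\rho_{k,e},\tilde z)$. Replacing $\tilde z$ by $z_e$ changes this by $o(1)$.

For any output component, the corresponding entries $\beta_j$ of $a_{k,j}-\alpha_ju_e$ satisfy $\beta_1L_{k,1}+\beta_2L_{k,2}\to0$. It follows that $\beta_1|L_{k,1}|+\beta_2|L_{k,2}|\to0$ uniformly on $\mathcal Y$. For opposite signs, this is the reverse triangle inequality. For equal signs, both $\beta_j$ tend to zero. Finally, convergence on one cell gives $A_k\to\sum_eu_ez_e$. □

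We use the componentwise Lipschitz envelopes

$$U_k(y)=\sup_{y'\in\mathcal Y}\big(H(y')-k\|y-y'\|\big),\qquad V_k(y)=\inf_{y'\in\mathcal Y}\big(H(y')+k\|y-y'\|\big).$$

They satisfy $\inf H\le V_k\le H\le U_k\le\sup H$. Let $\overline H$ and $\underline H$ be the upper and lower semicontinuous hulls of $H$. For $y_k\to y$, we have

$$\limsup U_k(y_k)\le\overline H(y),\qquad\liminf V_k(y_k)\ge\underline H(y).\tag{9}$$

### 4.3 Example for ReLU networks with several outputs

**Theorem 3** *Let $\mathcal Y\subset\mathbb R^d$, $d\ge2$, be a convex body, and consider ReLU networks with $N=20$ and $m=10$. There is a loss $q$ that satisfies Assumption 2 and is convex in $u$, such that $f(\mathcal Y')=0$ for every finite nonempty $\mathcal Y'\subset\mathcal Y$, but $f^*>0$.*

*Proof* Take interior points $p_1,\dots,p_5$ that differ only in their first two coordinates, with no three collinear. The functions $l_e$ and $z_e$ will depend only on these coordinates. Index the hyperplanes and the outputs by the ten arcs $e=(a,b)$ with $b-a\in\{1,2\}$ modulo $5$. Let $l_e\ne0$ vanish at $p_a$ and $p_b$. If $e'$ and $e''$ are the two arcs that start at $b$, then

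$$l_e+\alpha_el_{e'}+\beta_el_{e''}=0\quad\text{with }\alpha_e,\beta_e\ne0.$$

Choose $\varepsilon>0$ with $4\varepsilon(|\alpha_e|+|\beta_e|)<2$ for all $e$. Let $z_e(p_a)=\varepsilon$ and $z_e(p_b)=1$. Define component $e$ of $H$ by

$$H_e=z_e(1+\operatorname{sgn}l_e)+\frac{\operatorname{sgn}\alpha_e}{\varepsilon}z_{e'}(1+\operatorname{sgn}l_{e'})+\frac{\operatorname{sgn}\beta_e}{\varepsilon}z_{e''}(1+\operatorname{sgn}l_{e''}).$$

Then $H$ has the form (8). If three numbers sum to zero, the sum of their signs lies in $[-1,1]$. Hence

$$\overline H_e(p_b)-\underline H_e(p_b)\le2.\tag{10}$$

Let $q_k(y,u)$ be the distance from $u$ to the box $[V_k(y),U_k(y)]$. By (8), every discretized value for $q_k$ is zero. Assume that $f^*=0$ for every $q_k$. Then there are networks with $V_k-1/k\le F_k\le U_k+1/k$, and Lemma 5 applies.

Along a subsequence, a fixed arc $e=(a,b)$ has the largest width $\rho_k:=\rho_{k,e}$. Choose points $y_k^\pm\to p_b$ in the plane of the five points with

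$$l_{k,e'}(y_k^\pm)=\pm2\varepsilon\rho_k\operatorname{sgn}\alpha_e,\qquad l_{k,e''}(y_k^\pm)=\pm2\varepsilon\rho_k\operatorname{sgn}\beta_e.$$

At these points, the ramps of $e'$ and $e''$ each contribute $\pm1+o(1)$ to output $e$. Moreover,

$$|l_{k,e}(y_k^+)-l_{k,e}(y_k^-)|/\rho_k\to4\varepsilon(|\alpha_e|+|\beta_e|)<2.$$

So component $e$ of $F_k(y_k^+)-F_k(y_k^-)$ has limit inferior greater than $2$. This contradicts (9) and (10). Thus some $q_k$ has the claimed properties. □

### 4.4 Example for scalar Chebyshev approximation by ReLU networks

With a single output, the ramps can no longer be tested separately. We use additional input variables instead.

**Theorem 4** *Let $\mathcal Y\subset\mathbb R^d$, $d\ge29$, be a convex body. Consider ReLU networks with $N=42$ and $m=1$, and let $q(y,u)=|u-h(y)|$. There is a nonempty open set of functions $h\in C(\mathcal Y)$, which thus contains polynomials, for which*
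$$\sup\{f(\mathcal Y'):\mathcal Y'\subset\mathcal Y\text{ finite and nonempty}\}<f^*.$$

*Proof* Both sides are 1-Lipschitz in $h$, so it suffices to find one $h$. We may assume that $0$ is an interior point of $\mathcal Y$. Name the first 29 coordinates $p_1,\dots,p_7$, $z_{ab}$ for $1\le a<b\le7$, and $t$. Put $z_{ba}=-z_{ab}$ and

$$\Psi=\sum_{a<b}z_{ab}\operatorname{sgn}(p_a-p_b),\qquad H=\Psi+\sum_{a<b}z_{ab},\qquad\mu=\sup_{\mathcal Y}|H|.$$

Then $H$ has the form (8) with $n=21$. Consider the continuous functions

$$h_k=\cos^2(\pi kt)\,(U_k-\mu)+\sin^2(\pi kt)\,(V_k+\mu).$$

We have $|H-h_k|\le\mu$. By (8), every discretized value for $h_k$ is at most $\mu$.

Assume that $f^*\le\mu$ for every $h_k$, and take networks with $|F_k-h_k|\le\mu+1/k$. Then $F_k\le U_k+1/k$ at *upper points*, where $kt\in\mathbb Z$. Likewise, $F_k\ge V_k-1/k$ at *lower points*, where $kt\in\mathbb Z+1/2$. Hence Lemma 5 applies. Put $l_{k,ba}=-l_{k,ab}$, $\rho_{k,ba}=\rho_{k,ab}$, $\rho_k=\max\rho_{k,ab}$ and

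$$\Psi_k=\sum_{a<b}\psi(l_{k,ab}/\rho_{k,ab},z_{ab}).$$

Each term of $\Psi$ and of $\Psi_k$ is symmetric in $a$ and $b$. For upper points $y_k^+$ and lower points $y_k^-$ tending to an interior point $y$, (9) gives

$$\limsup\Psi_k(y_k^+)\le\overline\Psi(y),\qquad\liminf\Psi_k(y_k^-)\ge\underline\Psi(y).\tag{11}$$

We first show that (11) fixes the relative positions of the ramps up to the order of $\rho_k$. We then show that the widest ramp violates (11).

1. *Relative positions.* Let $a,b,c$ be distinct. Since $l_{k,ab}\to p_a-p_b$ for all pairs, there are $\alpha_k,\beta_k\to1$ such that
$$D_k=(l_{k,ab}+\alpha_kl_{k,bc}+\beta_kl_{k,ca})/\rho_k$$
does not depend on $p_b$ or $p_c$. Let $y$ be an interior point with $p_a=p_b=p_c$, with no other equalities among $p_1,\dots,p_7$, and with $z_{ab},z_{bc},z_{ca}>0$. Put $Z=z_{ab}+z_{bc}+z_{ca}$.

   Let $y_k\to y$ be upper points that differ from $y$ only in $t$. We claim that $\limsup D_k(y_k)\le Z$. Otherwise, pass to a subsequence and change $p_b,p_c$ by $o(1)$ such that $l_{k,bc}=\rho_kz_{bc}$ and $l_{k,ca}=\rho_kz_{ca}$. Then eventually $l_{k,ab}\ge\rho_kz_{ab}$, so the three corresponding terms of $\Psi_k$ sum to $Z$. The other terms converge to those of $\Psi$, which are continuous at $y$. But $p_a-p_b$, $p_b-p_c$ and $p_c-p_a$ are never all positive. This contradicts (11).

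   In the same way, $\liminf D_k(y_k)\ge-Z$ for lower points. There are points of both types on both sides of $y$, and $D_k$ is affine in $t$. Hence $\limsup|D_k(y)|\le Z$.

   The admissible points $y$ form a relatively open subset of $\{p_a=p_b=p_c\}$. Since $D_k$ does not depend on $p_b,p_c$, the affine functions $D_k$ are bounded. We may assume that they converge to some $D_{abc}$, for every triple. By continuity, $|D_{abc}|\le Z$ near the origin whenever $z_{ab},z_{bc},z_{ca}\ge0$. So $D_{abc}$ is a linear form in these three variables with coefficients in $[-1,1]$. Therefore, at every point,
$$|D_{abc}|\le|z_{ab}|+|z_{bc}|+|z_{ca}|.\tag{12}$$

2. *The widest ramp.* After passing to a subsequence and relabeling, $\rho_k=\rho_{k,12}$. For small $\zeta>0$, let $y^*$ be the interior point with
$$z_{1a}=z_{a2}=\zeta\quad(a=3,\dots,7),\qquad z_{21}=5\zeta,$$
and all other coordinates zero. As $y\to y^*$,
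$$\Psi=\zeta\sum_{a=3}^7\big[\operatorname{sgn}(p_1-p_a)+\operatorname{sgn}(p_a-p_2)+\operatorname{sgn}(p_2-p_1)\big]+o(1).$$
Each bracket lies in $[-1,1]$, so $\overline\Psi(y^*)-\underline\Psi(y^*)\le10\zeta$.

   Starting from $y^*$, set $t=0$ or $t=1/(2k)$ to obtain an upper and a lower point. In both, change $p_2,\dots,p_7$ by $o(1)$ such that $l_{k,1a}=0$ for $a=2,\dots,7$. At both points, $l_{k,ab}/\rho_k$ tends to $s_{ab}:=D_{1ab}(y^*)$ for distinct $a,b\ge2$. For distinct $a,b\ge3$, (12) applied to $(1,a,b)$ and $(a,2,b)$ gives
$$|s_{ab}|\le2\zeta,\qquad|s_{a2}+s_{2b}+s_{ba}|\le2\zeta.$$
Hence $|s_{a2}-s_{b2}|\le4\zeta$, and there is a number $s$ with $|s_{a2}-s|\le2\zeta$ for all $a\ge3$.

   Now add $\mp\zeta\rho_k$ to $p_3,\dots,p_7$ and $(s\mp4\zeta)\rho_k$ to $p_2$, with the upper signs for the upper point. This yields $y_k^\pm\to y^*$. For $a\ge3$, the limits of $l_{k,1a}/\rho_k$ and $l_{k,a2}/\rho_k$ are at least $\zeta$ at $y_k^+$ and at most $-\zeta$ at $y_k^-$. So ten terms of $\Psi_k(y_k^\pm)$ tend to $\pm\zeta$. The term of the pair $(2,1)$ tends to $\psi(s\mp4\zeta,5\zeta)$, and all other terms vanish. Thus
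$$\lim\big(\Psi_k(y_k^+)-\Psi_k(y_k^-)\big)\ge20\zeta-8\zeta>10\zeta,$$
which contradicts (11).

Hence $f^*>\mu$ for some $h_k$. □

**Remark 1** Every ReLU network is a uniform limit of softplus networks of the same size. By Theorem 2, any loss that ReLU networks achieve on all finite subsets of a convex body is therefore approached on the whole body by softplus networks with an affine term. In the examples of Theorems 3 and 4, these softplus networks have a strictly smaller optimal value than ReLU networks of the same size.

## 5 Conclusion and outlook

Discretization can yield convergent lower bounds for an SIP with unbounded host sets even if there is no coercivity, no optimal point, and no asymptotic feasibility of the iterates. We proved this for shallow networks under Assumptions 1 to 3, for discretizations that become dense, and with $\mathcal Y$ compact in the case of convex activations. For sigmoidal activations on convex bodies, the error has an explicit order. For ReLU networks, the finite relaxations themselves can be too weak, so that no rule for selecting points restores convergence.

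Several questions remain open. We do not know whether the exponent in Theorem 1 has to depend on $N$, and we have not determined the smallest dimension in which scalar ReLU approximation has a gap. Activations whose derivative is not rational in $e^t$, and networks with more than one hidden layer, are not covered. Finally, a practical implementation needs global solvers for the finite subproblems with unbounded weights.

## A Bounded limits of flat networks on $\mathbb R^d$

**Lemma 6** *Let Assumption 3(S) hold. Let $G_k$ be networks with $n$ neurons and uniformly bounded $w_{k,j}$ that converge locally uniformly on $\mathbb R^d$ to a bounded function $G$. Then $G$ is a uniform limit on $\mathbb R^d$ of networks with $n$ neurons.*

*Proof* We may assume that $w_{k,j}\to w_j$ and $b_{k,j}\to b_j\in[-\infty,\infty]$. Put the neurons with $w_j=0$ or $b_j=\pm\infty$ into group $0$. Sort the others into groups $1,\dots,r$ according to the line $\mathbb Rw_j=\mathbb Re_i$, where $\|e_i\|=1$. Write $G_k-G_k(0)=\sum_{i=0}^rG_k^i$ accordingly, with $G_k^i(0)=0$. Put

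$$M_k=\max\Big\{1,\ \max_i\sup_{B(0,1)}\|G_k^i\|\Big\}.$$

By Lemma 1, we may assume that $G_k^i/M_k\to G^i$ locally uniformly, together with the first derivatives, and that $M_k\to M\in[1,\infty]$. The sum $\sum_iG^i=(G-G(0))/M$ is bounded.

Restrict a component of $G_k^i/M_k$ to a line $y+tv$, and write its derivative as $P_k/Q_k$ as in (1). There are two cases.

(a) *$i=0$, or $i\ge1$ and $v\cdot e_i=0$.* On the line, each neuron has a slope tending to zero or a bias tending to $\pm\infty$. So $Q_k$ tends to $e^{\lambda t}$ for some real $\lambda$. The $P_k$ solve linear differential equations of fixed order with constant coefficients and bounded real characteristic roots. Their limit solves such an equation as well. Hence $G^i$ is an exponential polynomial with real exponents on the line. If it is bounded there, it is constant.

(b) *$i\ge1$ and $v\cdot e_i\ne0$.* For large $k$, the slopes $\lambda_{k,j}$ on the line satisfy $|\lambda_{k,j}|\ge c$, and the biases are bounded. Here the constants depend on the sequence and the line. With $\lambda_k=\kappa\sum_j(\lambda_{k,j})_+$, we have $Q_k(t)\ge ce^{\lambda_kt}$ for $t\ge0$. Since $\sigma$ is bounded, $R_1$ contains only the monomials of degrees $1,\dots,\kappa-1$. So all exponents of $P_k$ are at most $\lambda_k-c$. By Proposition 1(a), $|P_k/Q_k|\le Ct^Ce^{-ct}$ for $t\ge1$, uniformly in $k$. The same argument applies to $-t$. Thus $G_k^i/M_k\to G^i$ uniformly on the line, and $G^i$ is bounded there.

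First, let $v\cdot e_i\ne0$ for all $i\ge1$. By (b), $G^0$ is bounded on each line with direction $v$, and by (a) it is constant there. These directions are dense, so $G^0=0$.

Second, fix $i\ge1$, and let $v$ be orthogonal to $e_i$ but to no other $e_{i'}$. The same argument shows that $G^i$ is constant along $v$. These directions are dense in $e_i^\perp$. Hence $G^i(y)=g_i(e_i\cdot y)$, and $g_i$ is bounded by (b).

Third, assume that $M=\infty$, so that $\sum_iG^i=0$. Fix $i$ and $s\in\mathbb R$. For each $i'\ne i$, take the finite difference along a vector $v$ with $v\cdot e_{i'}=0$ and $v\cdot e_i=s$. This shows that the difference of $g_i$ of order $r-1$ with step $s$ vanishes. So $\nu\mapsto g_i(\nu s)$ is a bounded polynomial on $\mathbb Z$, and $g_i(s)=g_i(0)=0$. Then all $G^i$ vanish, which contradicts the choice of $M_k$.

Therefore, $M<\infty$. By (b) applied to the lines $\mathbb Re_i$, the networks $G_k(0)+\sum_{i\ge1}G_k^i((e_i\cdot y)e_i)$ converge to $G$ uniformly on $\mathbb R^d$. They have at most $n$ neurons. □

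## References

[1] I. Bioli, I. C. Gonnella, C. Marcati, and F. Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553, 2026.

[2] J. W. Blankenship and J. E. Falk. Infinitely constrained optimization problems. *J. Optim. Theory Appl.*, 19(2):261–281, 1976.

[3] P. Borwein and T. Erdélyi. A sharp Bernstein-type inequality for exponential sums. *J. Reine Angew. Math.*, 476:127–141, 1996.

[4] D. Braess. Chebyshev approximation by exponentials on finite subsets. *Math. Comp.*, 27:327–331, 1973.

[5] S. Dereich, A. Jentzen, and S. Kassing. On the existence of minimizers in shallow residual ReLU neural network optimization landscapes. arXiv:2302.14690, 2023.

[6] S. Dereich and S. Kassing. On the existence of optimal shallow feedforward networks with ReLU activation. arXiv:2303.03950, 2023.

[7] H. Djelassi, A. Mitsos, and O. Stein. Recent advances in nonconvex semi-infinite programming: Applications and algorithms. *EURO J. Comput. Optim.*, 9:100006, 2021.

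[8] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85:19–56, 1994.

[9] C. B. Dunham. Rational Chebyshev approximation on subsets. *J. Approx. Theory*, 1:484–487, 1968.

[10] C. B. Dunham and J. Williams. Rate of convergence of discretization in Chebyshev approximation. *Math. Comp.*, 37:135–139, 1981.

[11] T. Erdélyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.

[12] D. Jungen, H. Djelassi, and A. Mitsos. Adaptive discretization algorithms for unbounded semi-infinite programs. Preprint, 2021. Revised as: Adaptive discretization-based algorithms for semi-infinite programs with unbounded variables. *Math. Methods Oper. Res.*, 2022. doi: 10.1007/s00186-022-00792-y.

[13] A. Mitsos. Global optimization of semi-infinite programs via restriction of the right-hand side. *Optimization*, 60(10–11):1291–1308, 2011.

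[14] P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.*, 21:375–444, 2021.

[15] G. Still. Discretization in semi-infinite programming: the rate of convergence. *Math. Program.*, 91(1):53–69, 2001.

[16] Y. Xia and Z. Xu. Finite samples for shallow neural networks. arXiv:2503.12744, 2025.

[17] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*, volume 1834 of *Lecture Notes in Mathematics*. Springer, Berlin, 2004.
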